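# Exact null tails of the sliced ECD independence statistic under a first moment

Claude

*Autonomous unpublished manuscript*

**Abstract:** The slicing test of Yin and Yuan rejects independence when a ratio $T_n$ of sums of Euclidean distances is large. We consider a fixed, nonconstant random vector with a finite first moment, and a fixed number of slices whose proportions stay away from zero. Under independence, we determine $P(T_n>x)$ up to a factor $1+o(1)$ throughout the range $x=o(n)$. No density or higher moment is needed. Up to a factor $\exp\{o(1)+O(x^2/n)\}$, the tail is a weighted chi-square tail times two explicit corrections, one for skewness and one for large observations. Within $x=o(n^{1/2})$, this gives a necessary and sufficient condition for the limit law to have vanishing relative error.

*Key words and phrases:* Distance, independence, moderate deviations, saddlepoint approximation, self-normalization.

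## 1 Introduction

Independence tests are often run at very small significance levels, for instance when many variables are screened against one response. What matters then is the relative error of the approximation to the null tail, which weak convergence does not control.

Building on the distance covariance of Székely, Rizzo, and Bakirov (2007), Yin and Yuan (2019) measured dependence by the expectation of the conditional difference (ECD) of characteristic functions. Their Theorem 4.2 gives a weak null limit for the sliced statistic $T_n=n\mathcal C_n^2(\mathbf X|Y)/\mathcal C_n^2(\mathbf X|\mathbf X)$ when $E|\mathbf X|<\infty$. With $H$ slices, the limit is stated there as $\chi^2_{H-1}$. This is correct only for two-valued $\mathbf X$. In general the limit is a weighted chi-square variable $Q$, a form known from Rizzo and Székely (2010), Ke and Yin (2020), and Dang et al. (2021). Sang and Dang (2023) obtained normal limits in high dimension, and Edelmann (2026) studied null approximations for generalized distance covariance.

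Far tails have been studied for related statistics. For quadratic forms, von Bahr (1967) and Fang, Liu, and Shao (2023) obtained relative errors in finite dimension under exponential moments. Self-normalization weakens the moment requirements, as shown for Student's statistic by Shao (1997), Jing, Shao, and Wang (2003), Jing, Shao, and Zhou (2004), and Wang (2011). For Hotelling's $T^2$ in fixed dimension, Jing et al. (2026) reached thresholds $o(n^{1/3})$ under a third moment; see also Liu and Shao (2013) and Liu et al. (2026). For degenerate $U$-statistics, logarithmic asymptotics were given by Nikitin and Ponikarov (2001) for bounded kernels, and by Ge, Sang, and Shao (2025) for a different self-normalization. These results do not give the tail of $T_n$. Its numerator is in general an infinite-dimensional quadratic form, whose summands have only two moments when $E|\mathbf X|<\infty$.

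We keep the moment assumption of Theorem 4.2 and replace its null limit by an exact tail formula. For a fixed law of $\mathbf X$ and a fixed number of slices of comparable sizes, Theorem 3.1 gives $P(T_n>x)$ up to a factor $1+o(1)$ for all $x=o(n)$. For comparison, $T_n$ never exceeds $n$. Theorem 3.2 makes the leading corrections explicit. One consequence is that $P(T_n>x)\sim P(Q>x)$ throughout $x=o(n^{1/3})$ if and only if $P(|\mathbf X|>t)=O(t^{-3/2})$.

Several ideas in the proof are borrowed. Tilting followed by a local approximation is the method of Bahadur and Rao (1960). Averaging over tilts or directions appears in Fang, Liu, and Shao (2023) and Jing et al. (2026). Nikitin and Ponikarov (2001) solve an extremal equation near a leading eigenfunction, and our truncation step follows Shao (1997). The main additional work is a local limit theorem, with Gaussian tail weights, for the tilted infinite-dimensional quadratic form. The explicit corrections also use the fact that the leading eigenfunctions are bounded under a first moment.

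Section 2 describes the statistic and its limit. Section 3 states the tail formulae and evaluates them for particular distributions. Section 4 treats testing at small levels, and Section 5 concludes. The proofs follow in the Supplementary Material.

## 2 The statistic and its null limit

Let $\mathbf X_1,\ldots,\mathbf X_n\in\mathbb R^p$ carry labels $Y_i\in\{1,\ldots,H\}$. The labels may be categories or slices of a continuous response. Slice $y$ has $n_y=np_y$ observations. Probabilities are conditional on the labels unless stated otherwise. Two conditions are assumed throughout.

*Condition A1:* The $\mathbf X_i$ are independent of the labels, and are i.i.d. copies of a fixed, nonconstant $\mathbf X$ with $E|\mathbf X|<\infty$.

*Condition A2:* The number $H\ge2$ is fixed, and $\min_yp_y\ge\epsilon_0$ for a fixed $\epsilon_0>0$.

**Definition 2.1** (Yin and Yuan (2019)) *With $0/0=0$, let $T_n=n\mathcal C_n^2(\mathbf X|Y)/\mathcal C_n^2(\mathbf X|\mathbf X)$, where*

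$$\mathcal C_n^2(\mathbf X|\mathbf X)=\frac1{n^2}\sum_{i,j}|\mathbf X_i-\mathbf X_j|,\qquad 
\mathcal C_n^2(\mathbf X|Y)=\mathcal C_n^2(\mathbf X|\mathbf X)-\sum_{y}\frac1{nn_y}\sum_{i,j:\,Y_i=Y_j=y}|\mathbf X_i-\mathbf X_j|.$$

Let $w(t)\propto|t|^{-1-p}$ be the weight for which $\int(1-\cos t^T\mathbf x)w(t)dt=|\mathbf x|$ (Székely, Rizzo, and Bakirov (2007, Lemma 1)). Regard the complex space $\mathcal H=L^2(w)$ as a real Hilbert space, and let $\xi(\mathbf x)\in\mathcal H$ be the function $t\mapsto e^{it^T\mathbf x}-Ee^{it^T\mathbf X}$. Put $a(\mathbf x)=E|\mathbf x-\mathbf X|$ and $\tau=Ea(\mathbf X)$. Then $E\xi(\mathbf X)=0$, and

$$\|\xi(\mathbf x)-\xi(\mathbf x')\|^2=2|\mathbf x-\mathbf x'|,\qquad \rho(\mathbf x):=\|\xi(\mathbf x)\|^2=2a(\mathbf x)-\tau. \tag{1}$$

We omit the argument $\mathbf X$ inside expectations. If $\bar\xi_y$ and $\bar\xi$ are the slice means and the overall mean of the $\xi(\mathbf X_i)$, then (1) gives

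$$n\mathcal C_n^2(\mathbf X|Y)=\sum_yn_y\|\bar\xi_y-\bar\xi\|^2,\qquad \mathcal C_n^2(\mathbf X|\mathbf X)=\frac1n\sum_i\rho(\mathbf X_i)-\|\bar\xi\|^2. \tag{2}$$

The covariance operator $\Sigma$ of $\xi(\mathbf X)$ has eigenvalues $\lambda_1=\cdots=\lambda_r>\lambda_{r+1}\ge\cdots\ge0$, with sum $\tau$, and orthonormal eigenvectors $e_j$. Let $\psi_j=\langle\xi,e_j\rangle/\sqrt{\lambda_1}$ for $j\le r$, and $\psi=(\psi_1,\ldots,\psi_r)^T$. With independent chi-square variables, put

$$Q=\tau^{-1}\sum_{j\ge1}\lambda_j\chi^2_{H-1,j}.$$

**Lemma 2.1**

1. *$T_n$ converges in distribution to $Q$.*
2. *If $\mathbf X$ takes exactly two values, then $Q$ is $\chi^2_{H-1}$. Otherwise $\lambda_1<\tau$, and $Q$ is not $\chi^2_{H-1}$.*
3. *The function $\psi$ is bounded.*

Rescaling $\mathbf X$ changes neither $T_n$ nor $Q$. From now on, we choose the unit of length so that $\lambda_1=1$.

## 3 The tail formula and its properties

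For a threshold $x>0$, write $s=x/n$ and $m=x\tau$. Choose contrasts $v_y\in\mathbb R^{H-1}$ with $\sum_yp_yv_y=0$ and $\sum_yp_yv_yv_y^T=I$. These satisfy $|v_y|^2\le1/\epsilon_0$. Put $\tilde v_y=(v_y,\sqrt s)\in\mathbb R^H$ and

$$S=\frac1{\sqrt n}\sum_i\tilde v_{Y_i}\otimes\xi(\mathbf X_i)\in\mathbb R^H\otimes\mathcal H,\qquad Z=s\sum_i\rho(\mathbf X_i),\qquad W=\|S\|^2-Z.$$

By (2), $\{T_n>x\}=\{W>0\}$.

Let $\mathcal E=(\mathbb R^{H-1}\times\{0\})\otimes\operatorname{span}(e_1,\ldots,e_r)$, which has dimension $d=r(H-1)$. Let $\mathbb S$ be its unit sphere, with uniform probability measure $\mu$. For $\theta\in\mathbb S$, let $\Pi_\theta$ be the orthogonal projection onto $\mathbb R\theta\oplus\mathcal E^\perp$. For $g\in\mathbb R^H\otimes\mathcal H$ and $\beta>0$, define

$$\ell(g,\beta)=\log Ee^{\langle g,S\rangle-\beta Z/2},\qquad \frac{dP_{g,\beta}}{dP}=e^{\langle g,S\rangle-\beta Z/2-\ell(g,\beta)}.$$

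The term in $Z$ makes $\ell$ finite without exponential moments. Consider the equations

$$g=\beta\,\Pi_\theta E_{g,\beta}S,\qquad \|E_{g,\beta}S\|^2=E_{g,\beta}Z. \tag{3}$$

The second says that the population index $\mathcal C^2(\mathbf X|Y)/\mathcal C^2(\mathbf X|\mathbf X)$ equals $x/n$ under the tilted law.

**Lemma 3.1** *There are $s_0,\epsilon_1>0$ such that, for $0<x\le s_0n$ and $\theta\in\mathbb S$, (3) has exactly one solution with $\|g/\sqrt m-\theta\|^2+(\beta-1)^2\le\epsilon_1^2$. It is continuous in $\theta$, and $(g/\sqrt m,\beta)\to(\theta,1)$ uniformly as $s\to0$.*

**Definition 3.1** *At this solution, let $\Lambda_n(x,\theta)=\|g\|^2/(2\beta)-\ell(g,\beta)$.*

**Theorem 3.1** (Exact tail) *Assume A1 and A2, and let $x_n=o(n)$. Uniformly in $0<x\le x_n$ and in the slice sizes,*

$$P(T_n>x)=\{1+o(1)\}\,P(Q>x)\int_{\mathbb S}\exp\Big\{\frac{x\tau}2-\Lambda_n(x,\theta)\Big\}\,d\mu(\theta). \tag{4}$$

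The theorem includes discrete $\mathbf X$ and a multiple leading eigenvalue.

We next make (4) explicit. Define $\theta_y\in\mathbb R^r$ by $\langle\theta,\tilde v_y\otimes\xi\rangle=\theta_y^T\psi$, so that $\sum_yp_y\theta_y=0$ and $\sum_yp_y|\theta_y|^2=1$. Put

$$\kappa(\theta)=\sum_yp_yE(\theta_y^T\psi)^3,\qquad \tau_s=\frac{E\rho e^{-s\rho/2}}{Ee^{-s\rho/2}},$$

$$L_n(x)=\big[Ee^{-s\{a(\mathbf X)-\tau\}}\big]^n,\qquad K_n(x)=\int_{\mathbb S}\exp\Big\{\frac{(x\tau_s)^{3/2}}{6\sqrt n}\kappa(\theta)\Big\}\,d\mu(\theta).$$

**Theorem 3.2** (Explicit corrections) *Under the conditions of Theorem 3.1, and with the same uniformity,*

$$P(T_n>x)=P(Q>x)\,L_n(x)\,K_n(x)\exp\{o(1)+O(x^2/n)\}. \tag{5}$$

*If the labels are i.i.d. with fixed positive probabilities, then (5) also holds unconditionally, with $p_y=P(Y=y)$.*

Both factors are at least one, by Jensen's inequality. The factor $K_n$ comes from skewness. The factor $L_n$ arises because a sample with too few large observations has a small denominator.

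### 3.1 Special distributions

*Symmetric two-point distribution.* Let $X=\pm1$ with equal probabilities, and take two equal slices. Then $\tau=1$ and $L_n=K_n=1$. The solution of (3) is $g=\sqrt n\,u\theta$ and $\beta=u/\sqrt s$, where $\tanh u=\sqrt s$. Hence

$$\Lambda_n=n(u\sqrt s-\log\cosh u)=\frac x2+\frac{x^2}{12n}+O(x^3/n^2).$$

Thus the order of the remainder $O(x^2/n)$ in (5) cannot be reduced.

*Uniform distribution.* For $X$ uniform on $[0,1]$, before rescaling, $\langle\xi(\mathbf x),\xi(\mathbf x')\rangle$ is twice the Cramér–von Mises kernel. So $\lambda_j=2/(\pi j)^2$ and $\psi(\mathbf x)=\sqrt2\cos\pi\mathbf x$. It follows that $\tau/\lambda_1=\pi^2/6$ and $\kappa\equiv0$. For every slicing allowed by A2, $P(T_n>x)\sim P(Q>x)$ when $x=o(\sqrt n)$.

*Pareto-type distribution.* Suppose that $P(|\mathbf X|>t)\sim c_0t^{-q}$ with $1<q<3/2$. From $E(e^{-sa}-1+sa)=\int_0^\infty s(1-e^{-st})P(a>t)dt$, we get $\log L_n\sim c_0\Gamma(2-q)ns^q/(q-1)$. Since $\log K_n=O(ns^{3/2})$, for $x=o(n)$,

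$$\log\frac{P(T_n>x)}{P(Q>x)}=\{1+o(1)\}\frac{c_0\Gamma(2-q)}{q-1}\,\frac{x^q}{n^{q-1}}+o(1).$$

## 4 Testing at small levels

We first ask how far the limit law can be used without correction, that is, when

$$\sup_{0<x\le x_n}\Big|\frac{P(T_n>x)}{P(Q>x)}-1\Big|\to0. \tag{6}$$

Let $\kappa_n=\max_{\theta\in\mathbb S}\kappa(\theta)$. It is bounded, and depends on $n$ only through the slice proportions. It vanishes for two equal slices, and whenever $E(u^T\psi)^3=0$ for all $u$.

**Corollary 4.1** *Assume A1 and A2, and let $x_n=o(\sqrt n)$. Then (6) holds if and only if*

$$nE\min\Big\{\frac{x_n|\mathbf X|}n,\frac{x_n^2|\mathbf X|^2}{n^2}\Big\}\to0\qquad\text{and}\qquad\frac{\kappa_nx_n^{3/2}}{\sqrt n}\to0. \tag{7}$$

*In particular:*

1. *For $0<\gamma<1/3$, (6) holds with $x_n=n^\gamma$ if and only if $P(|\mathbf X|>t)=o(t^{-1/(1-\gamma)})$. If $\kappa_n=0$ for all $n$, this is true for $0<\gamma<1/2$.*
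2. *(6) holds for every $x_n=o(n^{1/3})$ if and only if $P(|\mathbf X|>t)=O(t^{-3/2})$.*
3. *If $\liminf\kappa_n>0$, then (6) requires $x_n=o(n^{1/3})$.*

Yin and Yuan (2019) noted that the chi-square critical value may be conservative. The next result quantifies this.

**Corollary 4.2** *Assume A1 and A2. Let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. The test that rejects when $T_n$ exceeds the upper $\alpha_n$-quantile of $\chi^2_{H-1}$ has size $\alpha_n^{\tau/\lambda_1+o(1)}$. Here $\tau/\lambda_1>1$ unless $\mathbf X$ is two-valued.*

## 5 Conclusion

For a fixed number of slices of comparable sizes, the first moment that gives the weak limit of $T_n$ also suffices for its exact tail at all thresholds $o(n)$. The formulae involve population quantities, so a data-driven $p$-value would need a separate analysis of their estimation. We give no rate for the $o(1)$ in (4), and we do not treat a growing dimension or a growing number of slices.

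## Supplementary Material

Constants $c,C>0$ may depend on the law of $\mathbf X$, on $H$ and $\epsilon_0$, and on parameters declared fixed. Let $G=\operatorname{diag}(1,\ldots,1,0)\otimes\Sigma$. This operator is the identity on $\mathcal E$, and it has norm $\lambda_{r+1}<1$ on $\mathcal E^\perp$. Write $S=A+B$ with $A\in\mathcal E$ and $B\in\mathcal E^\perp$.

We use the central limit theorem in the following form. Sums of independent centered Hilbert-space vectors converge to a Gaussian vector if they satisfy Lindeberg's condition and their covariances converge in trace norm. This follows by applying the usual theorem to finite-dimensional projections, and Chebyshev's inequality to the remainder.

### S1 Proof of Lemma 2.1

1\. The sum $n^{-1/2}\sum_iv_{Y_i}\otimes\xi(\mathbf X_i)$ has covariance $I\otimes\Sigma$. It satisfies Lindeberg's condition because $E\rho<\infty$. Its squared norm is $n\mathcal C_n^2(\mathbf X|Y)$, and $\mathcal C_n^2(\mathbf X|\mathbf X)\to\tau$ by (2). This proves the claim along any sequence of slicings satisfying A2.

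2\. Since $\operatorname{Var}Q=2(H-1)\sum_j\lambda_j^2/\tau^2$, the law of $Q$ is $\chi^2_{H-1}$ exactly when $\Sigma$ has rank one. This is the case for two-valued $\mathbf X$. If three distinct points of the support had collinear images under $\xi$, then by (1) their distances would satisfy $\sqrt{d_{13}}=\sqrt{d_{12}}+\sqrt{d_{23}}$ in some order. This contradicts the triangle inequality.

3\. Take $\lambda_1=1$ and $j\le r$. Then $\psi_j(\mathbf x)=Ek(\mathbf x,\mathbf X)\psi_j(\mathbf X)$, where

$$k(\mathbf x,\mathbf x')=\langle\xi(\mathbf x),\xi(\mathbf x')\rangle=a(\mathbf x)+a(\mathbf x')-|\mathbf x-\mathbf x'|-\tau.$$

Because $|a(\mathbf x)-|\mathbf x||\le E|\mathbf X|$, we have $|k|\le C+2\min(|\mathbf x|,|\mathbf x'|)$. For $\eta>0$, the number $M_\eta=\sup_{\mathbf x}|\psi_j(\mathbf x)|/(1+\eta|\mathbf x|)$ is finite, since $\psi_j^2\le\rho$. Also,

$$\min(|\mathbf x|,|\mathbf X|)(1+\eta|\mathbf X|)\le|\mathbf X|(1+\eta|\mathbf x|).$$

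Splitting the expectation at $|\mathbf X|=b$ and using $E|\psi_j|\le1$ gives

$$M_\eta\le C+2b+2M_\eta E(|\mathbf X|;|\mathbf X|>b).$$

Choose $b$ so that the last expectation is at most $1/4$, and let $\eta\downarrow0$. ∎

### S2 The tilted laws

In this section, limits are taken as $s\to0$ and are uniform in the other parameters. Let $\|g\|\le2\sqrt m$ and $1/2\le\beta\le2$. Under $P_{g,\beta}$ the observations are independent. Relative to the law of $\mathbf X$, those in slice $y$ have density

$$f_y\propto\exp\{n^{-1/2}\langle g,\tilde v_y\otimes\xi\rangle-\beta s\rho/2\}.$$

The first term of the exponent is at most $C\sqrt{s\rho}$ in absolute value. Hence the normalizing constant tends to one, and

$$f_y\le Ce^{-s\rho/8},\qquad\sup_{\rho\le b}|f_y-1|\to0\quad\text{for each fixed }b. \tag{S1}$$

Dominated convergence gives $E(1+\rho)|f_y-1|\to0$ and $sE\rho^2f_y\to0$. Therefore

$$\begin{gathered}\operatorname{Cov}_{g,\beta}S\to G\ \text{ in trace norm},\qquad\operatorname{Var}_{g,\beta}Z=o(m),\\ E_{g,\beta}Z=m+o(m),\qquad E_{g,\beta}S=Gg+o(\sqrt m).\end{gathered} \tag{S2}$$

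For the last relation, note that at $g=0$ all the $f_y$ coincide. The first $H-1$ coordinates of the mean then vanish, and the last is $o(\sqrt m)$. The derivative of the mean in $g$ is the covariance.

**Proof of Lemma 3.1.** Put $g=\sqrt m\,u$ with $u\in\mathbb R\theta\oplus\mathcal E^\perp$. Equations (3) state that

$$F(u,\beta)=\Big(u-\frac{\beta\Pi_\theta E_{g,\beta}S}{\sqrt m},\ \frac{\|E_{g,\beta}S\|^2-E_{g,\beta}Z}m\Big)=0.$$

The derivatives of the tilted means are covariances of $S$ and $Z$. By (S2) and the Cauchy–Schwarz inequality, $F$ and its derivative converge uniformly near $(\theta,1)$ to those of

$$F_0(u,\beta)=(u-\beta Gu,\ \|Gu\|^2-1).$$

We have $F_0(\theta,1)=0$, and the derivative there is

$$D(\dot u,\dot\beta)=\big((I-G)\dot u-\dot\beta\theta,\ 2\langle\theta,\dot u\rangle\big).$$

It is invertible, with $\|D^{-1}\|\le(1-\lambda_{r+1})^{-1}$. For small $\epsilon_1$, and then small $s_0$, the map $\mathrm{id}-D^{-1}F$ is therefore a contraction, with constant $1/2$, of the closed ball of radius $\epsilon_1$ about $(\theta,1)$. Its unique fixed point $z_*$ is continuous in $\theta$, and

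$$\|z-z_*\|\le C\|F(z)\|\quad\text{for every }z\text{ in the ball}. \tag{S3}$$

Taking $z=(\theta,1)$ gives the stated convergence. ∎

**Lemma S1** *For small $s$, uniformly in $\theta$,*

$$\frac m2-\Lambda_n(x,\theta)=\log L_n(x)+\frac{(x\tau_s)^{3/2}}{6\sqrt n}\kappa(\theta)+O(x^2/n).$$

*In particular, $\Lambda_n=m/2+o(m)$.*

**Proof.** Consider the trial point $(g_0,1)$, where $g_0=\sqrt{x\tau_s}\,\theta$, and note that $\tau_s\to\tau$. Let $f^0=e^{-s\rho/2}/Ee^{-s\rho/2}$. Since $|f^0-1|\le C\{s+\min(1,s\rho)\}$,

$$E|f^0-1|=O(s),\qquad E\|\xi\||f^0-1|=O(\sqrt s).$$

As $\psi$ is bounded, $f_y=f^0\{1+\sqrt{s\tau_s}\,\theta_y^T\psi+O(s)\}$ at the trial point. Consequently $E\xi f^0=O(\sqrt s)$, and

$$E\xi f_y=E\xi f^0+\sqrt{s\tau_s}\sum_{j\le r}\theta_{yj}e_j+O(s),\qquad\sum_yp_yE\rho f_y=\tau_s+O(s).$$

The identities for the contrasts now give $E_{g_0,1}S=g_0+O(\sqrt{sx})$ and $E_{g_0,1}Z=x\tau_s+O(sx)$. Hence $F=O(\sqrt s)$ at the trial point. By (S3), this point is within $O(\sqrt s)$ of $z_*$ in the coordinates $(u,\beta)$.

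In these coordinates, the function $m^{-1}\{\|g\|^2/(2\beta)-\ell(g,\beta)\}$ has gradient $O(\sqrt s)$ at the trial point, by the same two estimates. Its second derivatives are bounded, by (S2). Thus

$$\Lambda_n=x\tau_s/2-\ell(g_0,1)+O(ms).$$

Finally, expand the cumulant generating function of the bounded variable $\theta_y^T\psi$ under $f^0$. The linear terms cancel on summing over slices. The second and third cumulants differ by $O(s)$ from those under the law of $\mathbf X$. Hence

$$\ell(g_0,1)=n\log Ee^{-s\rho/2}+\frac{x\tau_s}2+\frac{(x\tau_s)^{3/2}}{6\sqrt n}\kappa(\theta)+O(ns^2).$$

By (1), the first term is $\log L_n-m/2$, which proves the expansion. The last claim follows from $Ee^{-s(a-\tau)}=1+o(s)$. ∎

### S3 Concentration and localization

In Sections S3 and S4, we work along an arbitrary sequence with $m\to\infty$ and $s\to0$. Inequalities are asserted for large $n$. A subscript $J\subset\{1,\ldots,n\}$ restricts a sum to the indices in $J$.

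We use the inequality of Pinelis and Sakhanenko (1986): for independent centered vectors $\zeta_i$ in a separable Hilbert space and $h\ge0$,

$$E\cosh\Big(h\Big\|\sum_i\zeta_i\Big\|\Big)\le\prod_iE\big(e^{h\|\zeta_i\|}-h\|\zeta_i\|\big).$$

**Lemma S2** *Let $\zeta_1,\ldots,\zeta_n$ be a triangular array of such vectors. Suppose that $\operatorname{Cov}(\sum_i\zeta_i)\to G_0$ in trace norm and that, for some $h_0>0$,*

$$\sum_iE\|\zeta_i\|^2\big(e^{h_0\sqrt m\|\zeta_i\|}-1\big)\to0. \tag{S4}$$

1. *If $\sigma^2>\limsup E\|\zeta_J\|^2$, then $P(\|\zeta_J\|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for $0\le t\le\sigma^2h_0\sqrt m$.*
2. *If $\sigma^2>\|G_0\|$, then $P(\|\zeta_J\|\ge t)\le Ce^{-t^2/(2\sigma^2)}$ for all $J$ and $0\le t\le ch_0\sqrt m$. Here $c$ and $C$ depend only on $G_0$ and $\sigma$.*

**Proof.** Use $e^z-1-z\le z^2e^z/2$ for $z\ge0$. For any orthogonal projection $\Pi$ and $h\le h_0\sqrt m$, this gives

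$$Ee^{h\|\Pi\zeta_J\|}\le2\exp\big[h^2\{E\|\Pi\zeta_J\|^2+o(1)\}/2\big].$$

Markov's inequality with $h=t/\sigma^2$ proves part 1, for $\Pi\zeta_J$ as well as for $\zeta_J$.

For part 2, choose $\eta>0$ with $(1-\eta)^4\sigma^2>\|G_0\|$. Choose a finite-dimensional subspace on whose orthogonal complement $G_0$ has trace below $\eta^2\sigma^2$. Take a finite $\eta$-net of the unit sphere of this subspace. If $\|\zeta_J\|\ge t$, then either the complementary component has norm at least $\eta t$, or $|\langle e,\zeta_J\rangle|\ge(1-\eta)^2t$ for a net point $e$. Apply part 1 to these finitely many projections, with variance parameters $\eta^2\sigma^2$ and $(1-\eta)^4\sigma^2$, respectively. ∎

For a fixed small $\epsilon>0$, let

$$\Omega=\big\{\,|\|A\|-\sqrt m|\le\epsilon\sqrt m,\ \ \|B\|\le\epsilon\sqrt m,\ \ |Z-m|\le\epsilon m\,\big\}.$$

**Lemma S3** *There is $c=c(\epsilon)>0$ such that $P(W>0,\Omega^c)\le e^{-(1+c)m/2}$.*

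**Proof.** Fix a small $\eta>0$. We remove three events.

First, $(Ee^{-ts\rho})^n=e^{-tm+o(m)}$ for fixed $t>0$. Taking $t=2/\eta$ gives $P\{Z<(1-\eta)m\}\le e^{-m}$.

Second, write $S=S'+S''$, where $S''$ collects the $N$ observations with $\rho>1/s$. The count $N$ is binomial with mean $nP(\rho>1/s)=o(m)$. Thus $P(N>\eta'm)\le e^{-m}$ for every fixed $\eta'>0$. By the Cauchy–Schwarz inequality, $\|S''\|^2\le CNZ/x$. For small $\eta'$, it follows that $\|S''\|\le\eta\|S\|$ on $\{W>0,N\le\eta'm\}$.

Third, fix $b\in(0,1]$ with $(1+b)\lambda_{r+1}\le1$, and define a norm by $\|A+B\|_1^2=\|A\|^2+(1+b)\|B\|^2$. We have $ES'=o(\sqrt m)$. In this norm, the limiting covariance of $S'$ has operator norm one. The centered summands of $S'$ satisfy

$$n\|\zeta_i\|^2\le C(1+\rho),\qquad\sqrt m\|\zeta_i\|\le C\min\{1,\sqrt{s(1+\rho)}\}.$$

So (S4) holds for every $h_0$, by dominated convergence. Lemma S2 with $\sigma^2=1+\eta/4$ gives

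$$P\{\|S'\|_1^2>(1+\eta)m\}\le Ce^{-(1+\eta/2)m/2}.$$

Outside the three events, $W>0$ implies

$$(1-\eta)m\le Z<\|S\|^2\le\|S\|^2+b\|B\|^2=\|S\|_1^2\le(1+C\eta)m.$$

This implies $\Omega$ when $\eta$ is small enough. ∎

### S4 A weighted local limit theorem

Let $\theta=\theta_n\in\mathbb S$ be arbitrary, and let $P_*$ be the tilted law given by Lemma 3.1. A superscript $\circ$ denotes centering under $P_*$. By (3) and (S2),

$$S_*:=E_*S=\sqrt m\{\theta+o(1)\},\qquad W=2\langle S_*,S^\circ\rangle+\|S^\circ\|^2-Z^\circ. \tag{S5}$$

Define

$$V=\|\Pi_\theta S^\circ\|^2=\langle\theta,S^\circ\rangle^2+\|B^\circ\|^2,\qquad\Xi=\Big(\tfrac12A^\circ+B^\circ,\ \frac{Z^\circ}{\sqrt m}\Big),\qquad Q_0=\sum_{j>r}\lambda_j\chi^2_{H-1,j}.$$

The covariance of $\Xi$ converges in trace norm to an operator of norm $\max(1/4,\lambda_{r+1})<1$. Its summands satisfy

$$n\|\zeta_i\|^2\le C(1+\rho)\{1+s(1+\rho)\},\qquad\sqrt m\|\zeta_i\|\le C\sqrt{s(1+\rho)}+s(\rho+C).$$

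By (S1) and dominated convergence, (S4) holds with $h_0=1/16$. Hence there is $\sigma^2<1$ such that, for all $J$ and $0\le t\le c\sqrt m$,

$$P_*(\|\Xi_J\|\ge t)\le Ce^{-t^2/(2\sigma^2)},\qquad E_*\|\Xi_J\|^2\le C|J|/n. \tag{S6}$$

Note also that $\|S_J^\circ\|\le2\|\Xi_J\|$.

**Lemma S4** *Fix $t_0\ge1$, $\gamma>0$ and $q>1$. Let $J$ contain at least $\gamma n_y$ indices from every slice, and let $U$ be a function of the observations outside $J$. For $|t|,|t'|\le t_0$,*

$$\big|E_*Ue^{i(tW+t'V)}\big|\le C(E_*|U|^q)^{1/q}(1+|t|\sqrt m)^{-3/2}.$$

**Proof.** Put $\nu=|t|\sqrt m$. We may assume that $\nu$ exceeds a large constant. Some slice $y$ has $|\theta_y|\ge1$. Choose $I\subset J$ within that slice, with $|I|=\lceil n\nu^{-3/2}\rceil$. Since $\nu^{3/2}=o(n)$, this is possible and $|I|\le2n\nu^{-3/2}$.

Fix a small $\eta>0$. By (S6), $P_*(\|S^\circ_{I^c}\|>\eta\nu)\le Ce^{-\eta^2\nu^2/8}$. By Hölder's inequality, the contribution of this event is within the stated bound.

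Condition on observations outside $I$ for which $\|S^\circ_{I^c}\|\le\eta\nu$. Then $tW+t'V$ is the sum of a constant, a term bounded by $2t_0\|S_I^\circ\|^2$, and $\sum_{i\in I}\varphi(\mathbf X_i)$, where

$$\varphi=\frac2{\sqrt n}\big\langle tS_*+tS^\circ_{I^c}+t'\Pi_\theta S^\circ_{I^c},\ \tilde v_y\otimes\xi\big\rangle-ts\rho.$$

Dropping the second term changes the conditional characteristic function by at most $C|I|/n\le C\nu^{-3/2}$.

Let $\mathbf X'$ be an independent copy of $\mathbf X$. Since $\operatorname{Cov}\psi$ is the identity, there is a set $\mathcal B=\{\rho\le b\}$, chosen before $\eta$, such that

$$E\big[\{u^T\psi(\mathbf X)-u^T\psi(\mathbf X')\}^2;\ \mathbf X,\mathbf X'\in\mathcal B\big]\ge|u|^2\quad\text{for all }u\in\mathbb R^r.$$

On $\mathcal B$ we have $f_y\ge1/2$, and (S5) gives

$$\varphi=\pm\nu n^{-1/2}\{2\theta_y^T\psi+O(\eta)+o(1)\}.$$

Moreover, $\nu n^{-1/2}\to0$. For small $\eta$, it follows that

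$$1-|Ee^{i\varphi}f_y|^2=E\big[\{1-\cos(\varphi(\mathbf X)-\varphi(\mathbf X'))\}f_y(\mathbf X)f_y(\mathbf X')\big]\ge c\nu^2/n.$$

The product of these characteristic functions over $I$ has modulus at most $e^{-c\sqrt\nu}\le C\nu^{-3/2}$. ∎

**Lemma S5**

1. *The measures $\sqrt mP_*\{(W,V)\in\cdot\}$ converge vaguely to $(8\pi)^{-1/2}dw\otimes P(Q_0\in dv)$.*
2. *There are $\delta,c>0$ such that, for all real $w$ and $0\le t\le c\sqrt m$,*

$$P_*(w\le W\le w+1,\ \|\Xi\|\ge t)\le Cm^{-1/2}e^{-(1+\delta)t^2/2}.$$

**Proof.** We use test functions with compactly supported Fourier transforms, as in Breiman (1968, Chapter 10). The function

$$\phi(w)=\Big(\frac{\sin w}w\Big)^2+\Big(\frac{\sin(w+1)}{w+1}\Big)^2$$

is continuous, strictly positive and integrable, and its Fourier transform is supported in $[-2,2]$.

1\. By passing to subsequences, we may assume that $\theta_n$ converges. By (S1), (S2) and the central limit theorem, $S^\circ$ converges in law to $N(0,G)$. Hence, by (S5), $(W/\sqrt m,V)$ converges in law to $(2N_0,N_0^2+Q_0)$, where $N_0$ is standard normal and independent of $Q_0$.

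For fixed real $t$ and $t'$, let $h(w)=\phi(w)e^{itw}$ and $\hat h(z)=\int h(w)e^{-izw}dw$. Fourier inversion gives

$$\sqrt mE_*h(W)e^{it'V}=\frac1{2\pi}\int\hat h(\nu/\sqrt m)\,E_*e^{i\nu W/\sqrt m+it'V}d\nu.$$

By Lemma S4, the integrand is dominated by $C(1+|\nu|)^{-3/2}$. The limit is therefore

$$\frac{\hat h(0)}{2\pi}\,Ee^{it'Q_0}\int Ee^{2i\nu N_0+it'N_0^2}d\nu=\frac{\hat h(0)}{\sqrt{8\pi}}\,Ee^{it'Q_0},$$

where the equality is Fourier inversion at zero. By Lévy's continuity theorem, the measures weighted by $\phi(w)$ converge weakly. Since $\phi$ is positive and continuous, part 1 follows.

2\. Let $\mathcal A$ be an event determined by the observations outside a set $J$ as in Lemma S4. Bound the indicator of $\{w\le W\le w+1\}$ by $C\phi(W-w)$. Fourier inversion and Lemma S4 give

$$P_*(\mathcal A,\ w\le W\le w+1)\le Cm^{-1/2}P_*(\mathcal A)^{1/q}. \tag{S7}$$

Choose $\delta\in(0,1/4)$ with $(1-\delta)^2\ge\sigma^2(1+\delta)^2$, and take $q=1+\delta$. Let $J$ have $\lceil\gamma n_y\rceil$ indices in each slice, where $\gamma<1/4$ is so small that $\limsup E_*\|\Xi_J\|^2<\delta^2/2$.

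If $\|\Xi\|\ge t$, then $\|\Xi_{J^c}\|\ge(1-\delta)t$ or $\|\Xi_J\|\ge\delta t$. For $t\le c\sqrt m$, the first event has probability at most $Ce^{-(1+\delta)^2t^2/2}$, by (S6). The second has probability at most $2e^{-t^2}$, by part 1 of Lemma S2. Apply (S7) to the first event with the set $J$, and to the second with $J^c$. ∎

Let $\Omega_\theta=\Omega\cap\{\|A/\|A\|-\theta\|\le\epsilon\}$.

**Lemma S6** *For every sufficiently small fixed $\epsilon$, uniformly in $\theta$,*

$$\sqrt m\,E_*\big[e^{\beta(V-W)/2};\ W>0,\ \Omega_\theta\big]\to(2\pi)^{-1/2}Ee^{Q_0/2}.$$

**Proof.** The limit is finite because $\lambda_{r+1}<1$ and $\sum_j\lambda_j<\infty$. On $\Omega_\theta\cap\{W>0\}$, we have $\|S^\circ\|\le4\epsilon\sqrt m$, $\|\Xi\|\le C\epsilon\sqrt m$ and $W\le C\epsilon m$, with an absolute constant $C$. By (S5),

$$2|\langle\theta,S^\circ\rangle|\le W/\sqrt m+5\epsilon\|S^\circ\|+|Z^\circ|/\sqrt m.$$

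Squaring gives $V\le(1+75\epsilon^2)\|\Xi\|^2+C\epsilon W$. For small $\epsilon$, since $\beta\to1$,

$$e^{\beta(V-W)/2}\le\exp\{-W/4+(1+\delta/2)\|\Xi\|^2/2\},\qquad W+V\le2(W+\|\Xi\|^2).$$

Split according to the integer parts $j$ of $W$ and $l$ of $\|\Xi\|^2$, and apply part 2 of Lemma S5. After multiplication by $\sqrt m$, the contribution of $\{W+V>M\}$ is at most

$$C\sum_{j+l\ge M/2-2}e^{-j/4-\delta l/4}.$$

This tends to zero as $M\to\infty$, uniformly in $n$.

On $\{W>0,\ W+V\le M\}$, the integrand is bounded. There we may drop $\Omega_\theta$, because $P_*(\Omega_\theta^c)\le Ce^{-cm}$ by (S6). The boundary of this region has limit measure zero, so part 1 of Lemma S5 applies. Letting $M\to\infty$ gives the limit

$$(8\pi)^{-1/2}Ee^{Q_0/2}\int_0^\infty e^{-w/2}dw=(2\pi)^{-1/2}Ee^{Q_0/2}.$$

The sequence $\theta_n$ was arbitrary, so the convergence is uniform. ∎

### S5 Proofs of the theorems

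**Proof of Theorem 3.1.** It suffices to treat sequences of thresholds and slicings along which $x$ is bounded, or along which $x\to\infty$ with $x=o(n)$. In the first case, the integral in (4) tends to one by Lemma S1. The claim then follows from Lemma 2.1, since $Q$ has a continuous distribution and is unbounded.

Now let $x\to\infty$. Write $\beta_\theta$ for the value of $\beta$ in Lemma 3.1. Put $A_\theta^\perp=A-\langle A,\theta\rangle\theta$ and $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. Since $\beta_\theta\to1$ uniformly, Laplace's method on the sphere gives, uniformly on $\Omega$,

$$\int_{\mathbb S}e^{-\beta_\theta\|A_\theta^\perp\|^2/2}\,\mathbf 1_{\Omega_\theta}\,d\mu(\theta)=\{1+O(\epsilon)+o(1)\}\frac{(2\pi)^{(d-1)/2}}{\omega_d\,m^{(d-1)/2}}. \tag{S8}$$

The term $O(\epsilon)$ comes from replacing $\|A\|$ by $\sqrt m$. For $d=1$, the integral is exactly $1/2$.

At the solution of (3), we have $g=\beta\Pi_\theta S_*$. Also $Z=\|\Pi_\theta S\|^2+\|A_\theta^\perp\|^2-W$. Completing the square yields the identity

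$$-\frac\beta2\|A_\theta^\perp\|^2-\langle g,S\rangle+\frac\beta2Z+\ell(g,\beta)=-\Lambda_n(x,\theta)+\frac\beta2(V-W).$$

By a change of measure and Lemma S6, uniformly in $\theta$,

$$E\big[e^{-\beta_\theta\|A_\theta^\perp\|^2/2};\ W>0,\ \Omega_\theta\big]=\{1+o(1)\}\frac{Ee^{Q_0/2}}{\sqrt{2\pi m}}\,e^{-\Lambda_n(x,\theta)}.$$

Integrate over $\theta$, and use Fubini's theorem and (S8). This gives

$$P(W>0,\Omega)=\{1+O(\epsilon)+o(1)\}\frac{\omega_d\,m^{d/2-1}}{(2\pi)^{d/2}}\,Ee^{Q_0/2}\int_{\mathbb S}e^{-\Lambda_n(x,\theta)}d\mu(\theta).$$

By Lemma S1, the right side is $e^{-m/2+o(m)}$. Thus Lemma S3 allows us to remove $\Omega$ from the left side. We then let $\epsilon\downarrow0$.

Finally, the tail formula of Zolotarev (1961) states that

$$P(Q>x)=P(\chi_d^2+Q_0>m)\sim\frac{\omega_d\,m^{d/2-1}}{(2\pi)^{d/2}}\,e^{-m/2}\,Ee^{Q_0/2}.$$

Dividing proves (4). ∎

**Proof of Theorem 3.2.** Substituting Lemma S1 in (4) gives (5).

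For i.i.d. labels, let $\mathbf p$ be the vector of class probabilities and $\hat{\mathbf p}$ the vector of sample proportions. Take $\epsilon_0=\min_yp_y/2$. Condition A2 fails with probability at most $Ce^{-cn}$, which is negligible when $x=o(n)$.

By the Gram–Schmidt process, the contrasts can be chosen as smooth functions of the proportions. When A2 holds, replacing $\hat{\mathbf p}$ by $\mathbf p$ therefore changes $\log K_n$ by at most $tU$, where $t=Cx^{3/2}/n$ and $U=\sqrt n|\hat{\mathbf p}-\mathbf p|$. By Hoeffding's inequality, $U$ is uniformly sub-Gaussian, also conditionally on A2. Hence $|\log E(e^{\pm tU}\mid\text{A2})|\le C(t+t^2)$. This is $o(1)+O(x^2/n)$, so averaging (5) over the labels completes the proof. ∎

### S6 Proofs of the corollaries

**Proof of Corollary 4.1.** Both factors in (5) are at least one. So (6) holds exactly when each tends to one uniformly on $(0,x_n]$.

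Let $h(u)=\min(|u|,u^2)$. For $u\ge-1$, we have $e^{-u}-1+u\asymp h(u)$. Therefore $\log L_n(x)\asymp nEh\{s(a-\tau)\}$. The difference $a(\mathbf X)-\tau-|\mathbf X|$ is bounded, and $h(u+v)\le4h(u)+4h(v)$. Hence $\log L_n(x)$ is comparable to $nEh(s|\mathbf X|)$, up to an additive term $O(x^2/n)$.

Next put $z=(x\tau_s)^{3/2}/(6\sqrt n)\asymp x^{3/2}/\sqrt n$. Since $\kappa$ is odd,

$$1+\frac{z^2}2\int\kappa^2d\mu\le K_n(x)\le\cosh(z\kappa_n).$$

All norms on the cubic forms on $\mathcal E$ are equivalent, so $\int\kappa^2d\mu\ge c\kappa_n^2$. Both expressions in (7) are nondecreasing in the threshold. This proves the equivalence of (6) and (7), and part 3 follows.

For $1<q<2$, the bound

$$Eh(s|\mathbf X|)\le2\int_0^\infty\min(s^2t,s)P(|\mathbf X|>t)dt$$

shows that a tail $O(t^{-q})$ gives $Eh(s|\mathbf X|)=O(s^q)$, and likewise with $o$ in place of $O$. This proves sufficiency in parts 1 and 2.

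Conversely, (7) implies $nP(|\mathbf X|>n/x_n)\to0$. By monotonicity of the tail, this gives necessity in part 1. For part 2, suppose that $t_k^{3/2}P(|\mathbf X|>t_k)\to\infty$ along some $t_k\to\infty$. At the sample sizes $n=\lceil1/P(|\mathbf X|>t_k)\rceil$, which we may take to be distinct, set $x_n=n/t_k$. Set $x_n=1$ at all other sample sizes. Then $x_n=o(n^{1/3})$, but $nP(|\mathbf X|>n/x_n)\ge1$ infinitely often. ∎

**Proof of Corollary 4.2.** The critical value satisfies $x\sim2\log(1/\alpha_n)$. By Theorem 3.1 and Lemma S1, $\log P(T_n>x)\sim-x\tau/(2\lambda_1)$. The last assertion is part 2 of Lemma 2.1. ∎
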